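# The Limits of Forgetting in Model-free Kalman Prediction: Exact Regret and a Resonance Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a forgetting factor can reduce the regret against the Kalman filter of an unknown, non-explosive linear system. The `OPF` algorithm of Qian and Zheng comes with an $O(\log^3N)$ guarantee. We first find its almost sure regret for fixed parameters, including the leading constant and a transition from $\log^2N$ to polynomial growth. We then allow its parameters to be re-tuned in every epoch, using both the data and the true model. This leads to a dichotomy. Unless the Kalman filter is a classical exponential smoother, every tuning has regret at least $(c_\star-o(1))\log^2N$, with an explicit constant $c_\star$. If it is such a smoother, as for a random walk observed in noise, then forgetting combined with a growing ridge penalty achieves regret $O(\log N)$. One model-free tuning rule attains both rates. We also give a lower bound for matrix and non-exponential forgetting.

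## 1 Introduction

The Kalman filter is the optimal predictor for a linear Gaussian system, but it requires the system matrices and noise covariances. When these are unknown, the predictor must be learned. Its quality is then measured by its regret against the filter over $N$ observations.

One approach is to estimate a parametric model. For stable ARMAX systems of known order, and under further conditions, this gives regret of order $\log N$ [1]. Another approach regresses each output directly on a growing window of past outputs. This is a convex problem, needs no model order, and tolerates polynomially growing trajectories. It achieves polylogarithmic regret [2, 3, 4].

Qian and Zheng [5] observed that the regression coefficients decay exponentially, and proposed to damp lag $j$ by a factor $\gamma^j$. They give an $O(\log^3N)$ bound for the resulting algorithm, Online Prediction with Forgetting (`OPF`). Their experiments suggest that the true order is $\log^2N$, that forgetting changes only the constant, and that truncation bias largely cancels. They propose adaptive and matrix-valued forgetting as possible improvements.

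**Table 1: Regret of direct online prediction algorithms**

| Work | Regret | Noise | Matching lower bound for the method |
|---|---|---|---|
| Rashidinejad et al., 2020 [3] | $O(\log^{11}N)$ | Gaussian | no |
| Tsiamis and Pappas, 2023 [4] | $O(\log^6N)$ | Gaussian | no |
| Qian and Zheng, 2025 [5] | $O(\log^3N)$ | Gaussian | no |
| Pai and Zheng, 2026 [6] | $O(\log^2N)$ | bounded | no |
| This paper, non-resonant systems | $(c_\star+o(1))\log^2N$ | Gaussian | yes, for every tuning |
| This paper, resonant systems | $O(\log N)$ | Gaussian | no |

*The first two exponents are as reported in [5]. The result in [6] is against Luenberger predictors and needs model knowledge or a real spectrum. Resonance is defined in Section 2.3.*

The closest sharp results concern unregularized scalar autoregression. There, each fitted lag costs the innovation variance divided by the sample size, for stationary processes [7, 8] and for integrated ones [9]. Minimax bounds over classes of exponentially decaying coefficients appear in [10] and, for logistic prediction with exogenous inputs, in [11]. The lower bounds in [12] concern state estimation. Lag-dependent penalties also have a long history [13, 14]. None of these works determines what a tuned penalty can achieve on a given non-explosive system.

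The main difficulty is long-term memory. Unit-circle modes determine a few combinations of the coefficients very accurately, and this changes the point toward which the penalty shrinks. Because of this effect, the $\log^2N$ lower bound that one would expect from counting lags is false for some systems. Our contributions are threefold.

- **Exact regret.** For fixed parameters, we find the almost sure regret of `OPF` for any number of outputs and any Jordan structure on the unit circle (Theorem 1). This confirms the three experimental observations above.
- **A lower bound and all of its exceptions.** On a non-resonant system, no tuning beats $c_\star\log^2N$ (Theorem 2). On every resonant system, forgetting reduces the order to $O(\log N)$. A single model-free rule attains both rates (Theorem 3).
- **General forgetting.** We give a lower bound for arbitrary matrix weights on each lag, which covers all stable systems in particular (Theorem 4).

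Section 2 formulates the problem, and Section 3 presents the tuning rule. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries and Problem Formulation

### 2.1 The Kalman Filter

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and independent noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$.

**Assumption 1.** The pair $(A,C)$ is detectable, $A$ has spectral radius at most one, and $Q,R\succ0$.

Let $P$ be the stabilizing solution of the filtering Riccati equation. Put $\bar R=CPC^\top+R$, $L=APC^\top\bar R^{-1}$ and $\tau=\operatorname{tr}\bar R$. As in [4], we start the filter in steady state by taking $x_0\sim\mathcal N(0,P)$, independent of the noises. The Kalman prediction is
$$\hat y_k=\sum_{j\ge0}M_jy_{k-1-j},\qquad M_j=C(A-LC)^jL, \tag{2}$$
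where $y_t=0$ for $t<0$. The innovation $e_k=y_k-\hat y_k$ has law $\mathcal N(0,\bar R)$ and is independent of $\mathcal F_{k-1}=\sigma(y_0,\dots,y_{k-1})$.

**Assumption 2.** The decay rate $\rho=\limsup_j\|M_j\|^{1/j}$ is positive.

This excludes only filters with finite memory. We always have $\rho<1$, and $\rho$ is the spectral radius of $A-LC$ when the realization in (2) is minimal.

### 2.2 Prediction with Forgetting and Regret

Time is divided into epochs $(T,2T]$, where $T=2^{l-1}T_{\rm init}$ and $l\ge1$. In an epoch, put $q=\lceil\log^2T\rceil$ and $Z_k=[y_{k-1}^\top,\dots,y_{k-q}^\top]^\top$. We number its blocks as lags $0,\dots,q-1$.

The learner chooses a horizon $1\le p\le q$ and weights $K=\operatorname{diag}(K_0,\dots,K_{q-1})\succeq0$, with $K_j=0$ for $j\ge p$. It predicts $\tilde y_{k+1}=\tilde G_kZ_{k+1}$, where
$$\tilde G_k=\Big(\sum_{t=p}^ky_tZ_t^\top\Big)K(I+V_kK)^{-1},\qquad V_k=\sum_{t=p}^kZ_tZ_t^\top. \tag{3}$$
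This is ridge regression with penalty matrix $K_j^{-1}$ on lag $j$. The `OPF` algorithm is the case
$$K_j=\lambda^{-1}\gamma^{2j}I_m\quad(j<p),\qquad\gamma\in(0,1],\ \lambda>0. \tag{4}$$

In [5], $\gamma$ and $\lambda$ are fixed and $p=\lceil\beta\log(T+1)\rceil$. More generally, a **tuning** chooses an $\mathcal F_T$-measurable triple $(p,\gamma,\lambda)$ for each epoch. It may depend on the true system. The cap $p\le q$ is needed only for large $T$. The regret is
$$\mathcal R_N=\sum_{k=T_{\rm init}+1}^N\big(\|y_k-\tilde y_k\|^2-\|y_k-\hat y_k\|^2\big). \tag{5}$$

### 2.3 Long-term Memory and Resonance

Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u,C_s]$, where $A_u$ has its spectrum on the unit circle and $A_s$ is stable. Put $\mathcal O_j=C_uA_u^{-j}$. If $A$ is stable, all terms involving $A_u$ are absent.

**Definition 1.** The system is **resonant** if there is a matrix $\Lambda$ such that
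$$M_j=\rho^j\Lambda\mathcal O_j^\top\quad\text{for all }j\ge0. \tag{6}$$

Stable systems are never resonant. The identity $\sum_jM_j\mathcal O_j=C_uA_u$ (Lemma A.1) determines $\Lambda$, so resonance says exactly that
$$\hat y_k=C_uA_u\,\arg\min_z\sum_{j\ge0}\rho^j\|y_{k-1-j}-\mathcal O_jz\|^2. \tag{7}$$
This is Brown's general exponential smoothing [15]. Its optimality for particular models is classical [16, 17].

## 3 Online Prediction with Adaptive Forgetting

### 3.1 Inductive Bias under Long-term Memory

The following intuition motivates our construction. After $T$ samples, the Gram matrix $V_T$ has size at least about $T^2$ along the unit-circle modes, and about $T$ elsewhere. A penalty with $\lambda=T$ is therefore too weak to disturb the relation $\sum_jG_j\mathcal O_j=C_uA_u$ among the fitted coefficients $G_j$. In the remaining directions it is strong.

On this affine set, $\sum_j\gamma^{-2j}\|G_j\|^2$ is minimized at a point of the form $G_j=\gamma^{2j}\Lambda\mathcal O_j^\top$. Thus `OPF` shrinks toward an exponential smoother. If the system is resonant and $\gamma^2=\rho$, that smoother is the Kalman filter itself.

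### 3.2 A Model-free Tuning Rule

Algorithm 1 tries the resonant tuning and keeps it if it fits the data. Otherwise it selects a forgetting factor that converges to $\rho$. Step 2 is the Ho–Kalman construction [18]. Throughout, $\|\cdot\|$ is the Frobenius norm and $\|X\|_S=\|XS^{1/2}\|$.

**Algorithm 1 (tuning of `OPF` for the epoch $(T,2T]$).**

1. Compute the ordinary least-squares estimate $G^{\rm ls}=[\hat M_0,\dots,\hat M_{q-1}]$ at time $T$, with $p=q$. Write $\mathcal H_s^a=(\hat M_{i+j+a})_{0\le i,j<s}$.
2. Let $r$ count the singular values of $\mathcal H^0_{\lfloor\log T\rfloor}$ above $T^{-1/4}$. Let $U,U'$ contain the leading $r$ left and right singular vectors of $\mathcal H_r^0$. Set
$$\hat\rho=\big|\det(U^\top\mathcal H_r^1U')\big/\det(U^\top\mathcal H_r^0U')\big|^{1/r}.$$
3. If $\hat\rho\in(0,1)$, compute $\tilde G_T$ with $(p,\gamma,\lambda)=(q,\sqrt{\hat\rho},T)$. Use this tuning if $\|\tilde G_T-G^{\rm ls}\|_{V_T}\le T^{1/4}$.
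4. In all other cases, let $j^*$ be the last lag with $\|\hat M_{j^*}\|\ge T^{-1/4}$. Put $d=2j^*+\lceil\sqrt{\log T}\rceil$ and use $(p,\gamma,\lambda)=(q,T^{-1/(2d)},1)$.

If $G^{\rm ls}$ or a required $j^*$ is undefined, use $(q,1,1)$.

## 4 Exact Regret of the `OPF` Algorithm

Assumptions 1 and 2 hold throughout. Define
$$b_\star=\frac1{2\log(1/\rho)},\qquad c_\star=\frac{m\tau b_\star}2=\frac{m\operatorname{tr}\bar R}{4\log(1/\rho)}. \tag{8}$$

### 4.1 Fixed Parameters

**Theorem 1.** Run `OPF` with fixed $\beta,\lambda>0$ and $\gamma\in(0,1]$. Put
$$b=\min\Big\{\beta,\frac1{2\log(1/\gamma)}\Big\},$$
with $b=\beta$ if $\gamma=1$. Almost surely,
$$\mathcal R_N=\begin{cases}\big(\tfrac12m\tau b+o(1)\big)\log^2N,&b>b_\star,\\[2pt] N^{1-b/b_\star+o(1)},&b<b_\star.\end{cases}$$
The first formula also holds at $b=b_\star$ if $A-LC$ is diagonalizable.

The threshold for $\beta$ does not depend on the Jordan structure of $A$, which is the bias cancellation observed in [5, Appendix E.3]. Every $\gamma>0$ gives sublinear regret. For $\gamma<\rho$ and $\beta\ge b_\star$, the exponent is $1-\log\rho/\log\gamma$.

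The analysis in [5] takes $\beta=(2\kappa+1)/\log(1/\rho)$ for a minimal, diagonalizable filter, where $\kappa$ is the size of the largest marginal Jordan block. With this choice, moving $\gamma$ from $1$ to $\rho$ improves the asymptotic regret by exactly the factor $4\kappa+2$.

### 4.2 The Resonance Dichotomy

**Theorem 2.** If the system is not resonant, then every tuning of `OPF` satisfies
$$\liminf_{N\to\infty}\frac{\mathcal R_N}{\log^2N}\ge c_\star\quad\text{almost surely}.$$

We write $\mathcal R_N=O_P(\log N)$ if for every $\delta>0$ there is a $c_\delta$ such that $\mathbb P(\mathcal R_N\le c_\delta\log N)\ge1-\delta$ for each $N\ge2$.

**Theorem 3.**

(a) If the system is resonant, then the tuning $(q,\sqrt\rho,T)$ and Algorithm 1 both give $\mathcal R_N=O_P(\log N)$.

(b) If it is not resonant, then Algorithm 1 gives $\mathcal R_N/\log^2N\to c_\star$ almost surely.

Hence some tuning has regret of smaller order than $\log^2N$ if and only if the Kalman filter is the smoother (7). Approximate resonance does not even improve the leading constant.

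### 4.3 Matrix and Non-exponential Forgetting

A **profile** is any deterministic choice of $p$ and of matrices $K_j\succeq0$ for each epoch. It may depend on the true system. Profiles include the matrix forgetting factors $K_j=\lambda^{-1}(\Gamma^j)^\top\Gamma^j$ of [5, Appendix F.2].

Call the system **aligned** if some $\Lambda\ne0$ makes every $M_j\mathcal O_j\Lambda^\top$ symmetric positive semidefinite. Resonant systems are aligned, and stable systems are not. Let $\mathsf n(\epsilon)$ count the pairs $(i,j)$ for which the singular value $\sigma_i(M_j)$ is at least $\epsilon$. Put
$$\nu=\liminf_{\epsilon\to0}\frac{\mathsf n(\epsilon)}{\log(1/\epsilon)}.$$
Lemma A.1 gives $1/n\le\nu\log(1/\rho)\le m$.

**Theorem 4.**

(a) If the system is not aligned, every profile satisfies $\liminf_N\mathcal R_N/\log^2N\ge\tau\nu/4$ almost surely.

(b) If the lower limit defining $\nu$ is a limit, some profile has $\mathcal R_N/\log^2N\to\tau\nu/4$ almost surely.

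(c) Suppose $m=1$ and $A_u=1$. The system is aligned if and only if all $M_j\ge0$. In that case, $p=q$ and $K_j=M_j/T$ give $\mathcal R_N=O_P(\log N)$.

For a stable single-output system with $|M_j|^{1/j}\to\rho$, we have $\tau\nu/4=c_\star$. Exponential forgetting is then optimal among all profiles.

### 4.4 Proof Sketch for the Lower Bound

**Step 1: Small regret constrains the weights.** If an epoch has polylogarithmic error, then, up to logarithmic factors,
$$M_j=\big(\Lambda\mathcal O_j^\top+O(\sqrt T)\big)K_j+O(T^{-1/2})$$
for some $\Lambda$ and all lags. This holds simultaneously for all weights.

**Step 2: Non-resonance forces a weak penalty.** The first few lags force $\lambda\lesssim\sqrt T$. A lag near $b_\star\log T$ then shows that all earlier lags are almost unpenalized.

**Step 3: Unpenalized lags accumulate noise.** Each of the roughly $mb_\star\log T$ free coordinates costs $\tau/k$ at time $k$. Data-dependent tuning can move the estimate only along a two-parameter family, which removes a negligible part of this noise. Summing over time gives $c_\star\log^2N$.

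**Remark 1.** In [5, Appendix C.5], the Hanson–Wright inequality is applied with a matrix that depends on the innovations themselves, whereas the inequality concerns a fixed matrix. Our proofs do not rely on that step. We use a Gaussian coupling instead (Lemma B.3).

## 5 Examples

**Scalar systems.** Take $A=a\ne0$ and $C=1$. Then $M_j=L(aR/\bar R)^j$ and $\rho=|a|R/\bar R$. For $|a|<1$, every tuning has regret at least $(c_\star-o(1))\log^2N$. For $a=\pm1$, the system is resonant for all $Q,R>0$, and Algorithm 1 has regret $O_P(\log N)$. A noisy random walk is therefore asymptotically easier for tuned `OPF` than any of these stable systems. By Theorem 1, the fixed parameter choices of [5] miss this gain.

**Arbitrary Jordan structure.** Let $(A,C)$ be any observable pair with spectrum on the unit circle, and fix $\rho\in(0,1)$. Set
$$H=\sum_{j\ge0}\rho^j\mathcal O_j^\top\mathcal O_j,\qquad P=\rho^{-1}AH^{-1}A^\top,\qquad Q=(1-\rho)P,\qquad R=I.$$
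Then $H=C^\top C+P^{-1}$, so $P=A(P^{-1}+C^\top C)^{-1}A^\top+Q$. This is the Riccati equation. The gain is $L=AH^{-1}C^\top$, and
$$A-LC=(AH^{-1})(\rho A^{-\top})(AH^{-1})^{-1}$$
is stable. Hence $M_j=\rho^jCAH^{-1}\mathcal O_j^\top$, and the system is resonant.

## 6 Conclusion

On non-resonant systems, the best regret obtainable by tuning `OPF` is exactly $(c_\star+o(1))\log^2N$. On resonant systems, long-term memory lets the same algorithm reach $O(\log N)$. Neither rate requires knowledge of the model.

The results are asymptotic for each fixed system. The lower bounds concern the predictors (3), with weights held fixed during an epoch, and do not apply to all learning algorithms. The finite-sample behavior near resonance remains open, as does the best profile for a general aligned system.

# Appendix

Appendix A collects properties of the system. Appendix B bounds the errors within an epoch. Appendix C proves Theorems 1–3, and Appendix D proves Theorem 4.

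**Notation.** We work in one epoch with $T$ large.

- The positive constants $c,c'$ may depend on the system and on fixed parameters, and may change between lines.
- $\tilde O(f)$ denotes a quantity of norm at most $f\log^{c'}T$, uniformly in all indices and weights. All matrix dimensions are $\tilde O(1)$.
- $X_j$ is the block of $X$ at lag $j$.
- $\eta=\exp(-\sqrt{\log T})$. Thus $\tilde O(\sqrt\eta)=o(1)$ and $\log(1/\eta)=o(\log T)$.

We apply the Borel–Cantelli lemma over epochs, using $\log T\asymp l$. We also use two standard facts.

**(G)** If $F$ is a polynomial of degree at most two in Gaussian variables, then $\mathbb P(|F|>u\|F\|_{L^2})\le c'e^{-cu}$ with absolute constants. In particular, $\|F\|_{L^r}=O(\|F\|_{L^2})$ for each fixed $r$ [19, Chapters 5–6].

**(M)** If $d_k$ is $\mathcal F_{k-1}$-measurable, then almost surely $\sum_{k\le N}e_k^\top d_k=o(\sum_{k\le N}\|d_k\|^2)+O(1)$ [20, Lemma 2].

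## A Properties of the Linear Stochastic System

### A.1 Markov Parameters and Unit-circle Modes

**Lemma A.1.** We have $\|M_j\|=O((1+j)^n\rho^j)$ and $\max_{0\le i<n}\|M_{j+i}\|\ge c\rho^j$. Moreover, $\sum_{j\ge0}M_j\mathcal O_j=C_uA_u$.

*Proof.* Take a minimal realization $M_j=C_0F^jL_0$. The linear map $X\mapsto(C_0F^iXL_0)_{i<n}$ is injective on polynomials in $F$. Indeed, if it vanishes at $X$, Cayley–Hamilton gives $C_0F^iXF^{i'}L_0=0$ for all $i,i'$, and minimality gives $X=0$. Hence $\max_{i<n}\|M_{j+i}\|\asymp\|F^j\|$. So $F$ has spectral radius $\rho$, and both bounds follow.

With $E=[I,0]^\top$, we have $LC_u=EA_u-(A-LC)E$. Substituting this makes $\sum_jC(A-LC)^jLC_uA_u^{-j}$ telescope to $C_uA_u$. ∎

Let $Q_u\succ0$ be the covariance of the unit-circle component of $w_t$, and put $\Psi_k=\sum_{i<k}A_u^iQ_u(A_u^i)^\top$.

**Lemma A.2.** For $1\le k\le T$ and $0\le i\le2T$,
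$$\Psi_k\succeq ckI,\qquad\Psi_T\preceq c'(T/k)^{2n}\Psi_k,\qquad\|\Psi_T^{-1/2}A_u^i\|=O(T^{-1/2}).$$

*Proof.* Write $v^\top A_u^i=\sum_{\omega,\,a<n}c_{\omega,a}(v)\,i^a\omega^i$, where $\omega$ runs over the distinct eigenvalues. The coefficients are linear in $v$ and determine it, so $\sum\|c_{\omega,a}(v)\|^2\asymp\|v\|^2$.

Under the uniform measure on $\{0,\dots,k-1\}$, the Gram matrix of the functions $(i/k)^a\omega^i$ converges to a direct sum of Hilbert matrices. The limit is positive definite, so
$$v^\top\Psi_kv\asymp\sum_{\omega,a}\|c_{\omega,a}(v)\|^2k^{2a+1}.$$
This also holds for bounded $k$, since $Q_u\succ0$. All three claims follow. ∎

Let $z_t$ be the unit-circle component of $x_{t-1}$. For an interval $I$, put
$$\bar S_I=(T\Psi_T)^{-1/2}\Big(\sum_{t\in I}z_tz_t^\top\Big)(T\Psi_T)^{-1/2},\qquad\Theta=1+\|\bar S_{(T/2,T]}^{-1}\|+\|\bar S_{(T,2T]}^{-1}\|.$$
The next proof follows the small-ball method of [21].

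**Lemma A.3.** For integers $2\le r\le\sqrt T$, we have $\mathbb P(\Theta>r^{c'})\le c'e^{-cr}$.

*Proof.* In either interval $I$, take $r$ consecutive blocks of length $\ell=\lfloor T/(2r)\rfloor$. Fix a unit vector $v$, and let $Y$ be one block's contribution to $v^\top\bar S_Iv$.

Conditionally on the earlier states, $Y$ is a sum of squares of Gaussian variables. Hence $\mathbb EY^2\le3(\mathbb EY)^2$. The conditional covariances of the states in the block are $\Psi_1,\dots,\Psi_\ell$, so Lemma A.2 gives $\mathbb EY\ge cr^{-2n-1}$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with conditional probability at least $1/12$. Therefore
$$\mathbb P\big(v^\top\bar S_Iv<\tfrac c2r^{-2n-1}\big)\le(11/12)^r.$$
Lemma A.2 also gives $\mathbb E\operatorname{tr}\bar S_I=O(1)$. By (G), $\operatorname{tr}\bar S_I\le r$ except with probability $c'e^{-cr}$. A union bound over a net of the unit sphere, with mesh a small multiple of $r^{-2n-2}$ and size $r^{O(1)}$, completes the proof. ∎

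### A.2 Two-sided Bounds for the Gram Matrix

Stack $\mathcal O_0,\dots,\mathcal O_{q-1}$ into a matrix $\mathcal O$. Detectability makes $(A_u,C_u)$ observable, so $\mathcal O$ has a fixed left inverse $\Phi$ supported on the first $n$ lags.

For $t\ge q$, the block at lag $j$ of $U_t=Z_t-\mathcal Oz_t$ is
$$v_{t-1-j}+C_sx^s_{t-1-j}-\sum_{i=1}^j\mathcal O_iw^u_{t-2-j+i},$$
where the superscripts denote the stable and unit-circle components. Thus $U_t$ is a stationary process plus a transient of root mean square $O(e^{-c(t-q)})$.

Let $\Sigma$ be the stationary covariance. Then $\Sigma\succeq I\otimes R$, and its $j$-th diagonal block is $O((1+j)^{2n})$. Consequently,
$$c\|X\|\le\|X\|_\Sigma\le c'\sum_j(1+j)^n\|X_j\|. \tag{A.1}$$
Put $\Omega=\Sigma+\mathcal O\Psi_T\mathcal O^\top$. Lemma A.2 gives $\mathbb Ez_tz_t^\top\preceq c'\Psi_T$, so
$$\mathbb EZ_tZ_t^\top\preceq c'\Omega\qquad(q\le t\le2T). \tag{A.2}$$

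**Lemma A.4.** There is an event $\mathcal E$ of probability $1-O(T^{-2})$ on which the following hold for all $t\le2T$ and all intervals $I\subset[1,2T]$.

1. $\Theta$, $e_t$ and $\Omega^{-1/2}Z_t$ are $\tilde O(1)$.
2. $\sum_{t\in I}e_tZ_t^\top\Omega^{-1/2}=\tilde O(\sqrt{|I|})$.
3. $\Omega^{-1/2}\sum_{t\in I}(Z_tZ_t^\top-\Sigma-\mathcal Oz_tz_t^\top\mathcal O^\top)\Omega^{-1/2}=\tilde O(\sqrt{|I|})$.

Every moment of $\Theta\mathbf 1_{\mathcal E}$ is bounded uniformly in $T$.

*Proof.* The claims about $\Theta$ follow from Lemma A.3 with $r\le q$. For the rest, it suffices to prove the bounds in $L^2$, and then use (G) with $u=\log^2T$ and a union bound. The terms with $t<q$ contribute $\tilde O(1)$. Items 1 and 2 follow from (A.2) and the orthogonality of martingale increments.

For item 3, put $\bar z_t=\Psi_T^{-1/2}z_t$. Both $\Omega^{-1/2}$ and $\Omega^{-1/2}\mathcal O\Psi_T^{1/2}$ have bounded operator norm. So it suffices to treat $\sum_I(U_tU_t^\top-\Sigma)$ and $\sum_I\bar z_tU_t^\top$.

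Expand $U_t$ and $\bar z_t$ in the initial state and the noises. The coefficients of $U_t$ are $\tilde O(1)$ and decay geometrically beyond delay $q$. Those of $\bar z_t$ are $O(T^{-1/2})$ by Lemma A.2. Hence
$$\sum_s\|\mathbb EU_sU_t^\top\|=\tilde O(1),\qquad\sum_t\|\mathbb EU_tU_t^\top-\Sigma\|=\tilde O(1),$$
$$\mathbb E\bar z_sU_t^\top=\tilde O(T^{-1/2}),\qquad\mathbb E\bar z_s\bar z_t^\top=O(1).$$
By the Gaussian fourth-moment formula, every entry of either sum has second moment $\tilde O(|I|+|I|^2/T)=\tilde O(|I|)$. ∎

Almost surely $\mathcal E$ holds in all large epochs, and **we work on $\mathcal E$ from now on**. Put $S_k=\sum_{t=p}^kz_tz_t^\top$. For $T\le k\le2T$, Lemma A.4 gives
$$V_k=k\Sigma+\mathcal OS_k\mathcal O^\top+\Omega^{1/2}\,\tilde O(\sqrt T)\,\Omega^{1/2}. \tag{A.3}$$
The sum of the first two terms dominates $T\Omega/\Theta$. The same argument applies to $V_{2T}-V_T$. Therefore
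$$V_k\succeq(1-\tilde O(T^{-1/2}))k\Sigma,\qquad V_T,\ V_{2T}-V_T\succeq\frac{T\Omega}{2\Theta},\qquad V_{2T}\preceq\tilde O(T)\,\Omega. \tag{A.4}$$
Finally, (A.3) shows that
$$X\mathcal O=0\quad\Longrightarrow\quad\|X\|_\Omega=\|X\|_\Sigma\ \text{ and }\ \|X\|^2_{V_{2T}}\le3T\|X\|_\Sigma^2. \tag{A.5}$$

## B Regularization and Regression Errors

### B.1 General Analysis

Define $G=[M_0,\dots,M_{q-1}]$ and
$$\xi_k=\sum_{t=p}^ke_tZ_t^\top,\quad\Pi_k=K(I+V_kK)^{-1},\quad B_k=G(I-V_k\Pi_k),\quad\Delta_k=\xi_k\Pi_k-B_k.$$
We have $0\preceq\Pi_k\preceq V_k^{-1}$. By Lemma A.4 and (A.4),
$$h_k:=Z_k^\top\Pi_{k-1}Z_k=\tilde O(1/T),\qquad\|\xi_k\Pi_k\|_\Omega=\tilde O(T^{-1/2}).$$

Since $q\ge\log^2T$ and the outputs are polynomially bounded, $\hat y_t-GZ_t$ is smaller than every power of $1/T$. Up to errors of that size, uniformly in $K$, we have $\tilde G_k=G+\Delta_k$ and $\tilde y_k-\hat y_k=\Delta_{k-1}Z_k$. We omit these errors.

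The normal equation and the usual least-squares recursions read
$$G+\Delta_k=(\xi_k-\Delta_kV_k)K, \tag{B.1}$$
$$\Delta_k=\Delta_{k-1}+(e_k-\Delta_{k-1}Z_k)Z_k^\top\Pi_k,\qquad\Pi_{k-1}-\Pi_k=\frac{\Pi_{k-1}Z_kZ_k^\top\Pi_{k-1}}{1+h_k}. \tag{B.2}$$
They hold for singular $K$ by continuity.

With sums over $T<k\le2T$, define the total, regression and regularization errors of the epoch:
$$\mathcal L=\sum\|\Delta_{k-1}Z_k\|^2,\qquad\mathcal V=\sum\|\xi_{k-1}\Pi_{k-1}Z_k\|^2,\qquad\mathcal B=\sum\|B_{k-1}Z_k\|^2.$$
The triangle inequality gives
$$|\sqrt{\mathcal L}-\sqrt{\mathcal V}|\le\sqrt{\mathcal B},\qquad|\sqrt{\mathcal L}-\sqrt{\mathcal B}|\le\sqrt{\mathcal V}=\tilde O(1). \tag{B.3}$$

Expanding (5) and applying (M), we get almost surely
$$\mathcal R_N=(1+o(1))\sum_{k\le N}\|\tilde y_k-\hat y_k\|^2+O(1). \tag{B.4}$$
The sum is monotone in $N$, so it suffices to estimate whole epochs. In particular,
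$$\mathcal L=(a+o(1))\log2\,\log T\quad\Longrightarrow\quad\mathcal R_N=(a/2+o(1))\log^2N, \tag{B.5}$$
and likewise for lower bounds.

### B.2 A Two-sided Bound for the Regularization Error

The next lemma is a sequential analogue of source conditions and their converses in Tikhonov regularization [22]. It holds simultaneously for all weights.

**Lemma B.1.**

(a) For every $X$, we have $\mathcal B\le4\|G-XK\|^2_{V_{2T}}+4\|X\|^2_{V_T^{-1}}$.

(b) For $T\le k\le2T$, we have $\|B_k\|_\Omega=\tilde O(\sqrt{\mathcal B/T})$. Moreover, there are $X$ and $\Lambda$ such that, for all $j<q$,
$$M_j=X_jK_j+\tilde O(\sqrt{\mathcal B/T}),\qquad X_j=\Lambda\mathcal O_j^\top+\tilde O(\sqrt{\mathcal BT}). \tag{B.6}$$

*Proof.* For $K\succ0$, let
$$J_k=\min_{G'}\big\{\|G-G'\|^2_{V_k}+\|G'\|^2_{K^{-1}}\big\}=\|G\|^2_{K^{-1}}-\|GK^{-1}\|^2_{\Pi_k}.$$
The minimizer is $G-B_k$. By (B.2), $J_k-J_{k-1}=\|B_{k-1}Z_k\|^2/(1+h_k)$. Inserting the minimizer for $J_{2T}$ into $J_T$, and inserting $G'=0$ into $J_{2T}$, gives
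$$\|B_{2T}\|^2_{V_{2T}-V_T}\le\mathcal B\le2\|G\|^2_{V_{2T}}. \tag{B.7}$$
This holds for any matrix $G$, and for singular $K$ by continuity.

(a) The matrix $B_k$ is linear in $G$. Split $G=(G-XK)+XK$ and apply (B.7) to the first part. For the second part, $B_k=X\Pi_k$. By (B.2),
$$\sum\|X\Pi_{k-1}Z_k\|^2\le2\|X\|^2_{\Pi_T-\Pi_{2T}}\le2\|X\|^2_{V_T^{-1}}.$$
Combining the two parts proves (a).

(b) By (B.7) and (A.4), $\|B_{2T}\|_\Omega=\tilde O(\sqrt{\mathcal B/T})$. Take $X=B_{2T}V_{2T}$. Then $G=XK+B_{2T}$ and $\|X\|_{\Omega^{-1}}=\tilde O(\sqrt{\mathcal BT})$. The decomposition
$$X=(X\Omega^{-1}\mathcal O\Psi_T)\mathcal O^\top+X\Omega^{-1}\Sigma$$
gives (B.6). Finally, $B_k=X\Pi_k+B_{2T}(I-V_k\Pi_k)$, so $\|B_k\|_{V_k}\le\|X\|_{V_k^{-1}}+\|B_{2T}\|_{V_k}=\tilde O(\sqrt{\mathcal B})$. ∎

### B.3 The Exact Regression Error

Note that $\mathcal V$ is the value of $\mathcal L$ when $G$ is replaced by $0$. The next lemma applies to that case as well.

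**Lemma B.2.** If $\mathcal B=\tilde O(1)$, then $\|\Delta_k\|_\Omega=\tilde O(T^{-1/2})$ for $T\le k\le2T$, and
$$\mathcal L=\sum\|\Delta_{k-1}\|_\Sigma^2+\sum\|\Delta_{k-1}\mathcal Oz_k\|^2+o(1).$$

*Proof.* The first claim follows from Lemma B.1(b). The matrix $H_k=\Omega^{1/2}\Delta_k^\top\Delta_k\Omega^{1/2}$ is $\tilde O(1/T)$, and its increments are $\tilde O(T^{-3/2})$ by (B.2). The error to be bounded is $\sum\langle H_{k-1},E_k\rangle$, where $E_k$ is the summand in Lemma A.4(3).

Split the epoch into blocks of length about $\ell=T^{1/3}$, and replace $H_{k-1}$ by its first value in each block. The replacement costs $\tilde O(T\ell T^{-3/2})$. The resulting block sums total $\tilde O((T/\ell)\sqrt\ell/T)$. Both terms are $\tilde O(T^{-1/6})$. ∎

For a subspace $\mathcal S\subset\mathbb R^{mq}$ of dimension $D$, let the rows of $W$ be a $\Sigma$-orthonormal basis of $\{u\in\mathcal S:u^\top\mathcal O=0\}$. Then $W$ has between $D-n$ and $D$ rows, and
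$$W\mathcal O=0,\qquad W\Omega W^\top=W\Sigma W^\top=I,\qquad W^\top W\preceq\Sigma^{-1}.$$

**Lemma B.3.** Let $\mathcal S$ be deterministic with $D=O(\log T)$. Let $f$ be a deterministic matrix polynomial in one variable, of degree at most $q$. Except with probability $\tilde O(e^{-c\sqrt{\log T}})$, both
$$\|k^{-1/2}\xi_kW^\top\|^2\qquad\text{and}\qquad\inf_{a,s\in\mathbb R}\|k^{-1/2}\xi_kW^\top-af(s)\|^2$$
equal $\tau D+O(\log^{3/4}T)$ for all $T\le k\le2T$.

*Proof.* Before squaring, both quantities are 1-Lipschitz in $k^{-1/2}\xi_kW^\top$, so perturbations of size $o(1)$ are harmless. By Lemma A.4(2), we may start the sum $\xi_k$ at $t=q$ and restrict $k$ to a grid of $\tilde O(1)$ points. Fix a grid point $k$.

*Coupling.* We use the standard device of completing a martingale's conditional variance. Put $k_+=k+T^{2/3}$ and $\phi_t=WZ_t$. Let $\bar\phi_t=\phi_t$ if $\sum_{s=q}^t\phi_s\phi_s^\top\preceq k_+I$, and let $\bar\phi_t=0$ otherwise. These vectors are predictable. Take an independent matrix $\mathcal G'$ with i.i.d. $\mathcal N(0,\bar R)$ columns, and set
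$$\mathcal G=k_+^{-1/2}\Big[\sum_{t=q}^ke_t\bar\phi_t^\top+\mathcal G'\Big(k_+I-\sum_{t=q}^k\bar\phi_t\bar\phi_t^\top\Big)^{1/2}\Big].$$
The increments are conditionally Gaussian, and their total conditional covariance is deterministic. The exponential martingale for the characteristic function therefore shows that $\mathcal G$ has i.i.d. $\mathcal N(0,\bar R)$ columns.

On $\mathcal E$, we have $\sum\phi_t\phi_t^\top=kI+\tilde O(\sqrt T)$, so $\bar\phi_t=\phi_t$. Hence $k^{-1/2}\xi_kW^\top=\mathcal G+\tilde O(T^{-1/6})$, except with probability $O(T^{-2})$.

*Concentration.* Bernstein's inequality gives $\|\mathcal G\|^2=\tau D+O(\log^{3/4}T)$, except with probability $2e^{-c\sqrt{\log T}}$. This settles the case $f\equiv0$.

Otherwise, put $u(s)=f(s)/\|f(s)\|$ away from the at most $q$ zeros of $f$. Each entry of $u$ lies in $[-1,1]$, and its derivative has the sign of a polynomial of degree at most $3q$. So the range of $u$ consists of at most $q+1$ curves of total length $\tilde O(1)$. It has a $(1/\log T)$-net of size $\tilde O(1)$.

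A Gaussian tail bound on this net gives $\sup_s\langle\mathcal G,u(s)\rangle^2=O(\log^{3/4}T)$ with the required probability. Since $\inf_a\|\mathcal G-au\|^2=\|\mathcal G\|^2-\langle\mathcal G,u\rangle^2$, the lemma follows. ∎

**Proposition B.4.** Let $D=\dim\mathcal S\le c'\log T$. Consider either of the following settings.

- (I) $K$ has the form (4) with arbitrary, possibly random, parameters, and $\mathcal S$ consists of the first $d\le p$ lags.
- (II) $K$ and $\mathcal S$ are deterministic, and $\mathcal S$ is invariant under $K$.

Almost surely, the following hold in all large epochs.

(a) If $K\succeq I/(\eta T)$ on $\mathcal S$, then $\min\{\mathcal L,\mathcal V\}\ge\tau D\log2-o(\log T)$.

(b) Suppose that $\mathcal S$ contains the first $n$ lags, that $K_j\succeq I/(\eta T)$ for $j<n$, and that $K\preceq\eta I/T$ on $\mathcal S^\perp$. Then $\mathcal V\le\tau D\log2+o(\log T)$.

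*Proof.* (a) We treat $\mathcal L$; taking $G=0$ gives the claim for $\mathcal V$. We may assume $\mathcal L\le\log^2T$. Then $\mathcal B=\tilde O(1)$ by (B.3), and Lemma B.2 applies.

Put $Y=(K|_{\mathcal S})^{-1}W^\top=\tilde O(\eta T)$. Multiply (B.1) on the right by $Y$. Since (A.3) gives $\Delta_kV_kW^\top=k\Delta_k\Sigma W^\top+\tilde O(1)$, we obtain
$$\sqrt k\,\Delta_k\Sigma W^\top=k^{-1/2}(\xi_kW^\top-GY)+\tilde O(\eta).$$

In setting (II), $GY$ is deterministic. In setting (I), $GY=\lambda f(\gamma^{-2})$, where $f(s)=\sum_{j<d}s^jM_jW_j^\top$ is deterministic for each $d$. Apply Lemma B.3, with a union bound over $d$ in setting (I). The failure probabilities are summable over epochs, so
$$k\|\Delta_k\|^2_\Sigma\ge k\|\Delta_k\Sigma W^\top\|^2\ge\tau D-o(\log T).$$
Now use Lemma B.2 and $\sum_{k=T}^{2T-1}1/k=\log2+O(1/T)$.

(b) Take $G=0$ and put $X=\xi_k-\Delta_kV_k$, so that $\Delta_k=XK$ by (B.1).

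*Unit-circle directions.* The hypothesis on the first $n$ lags gives $X\Phi^\top=\tilde O(\eta\sqrt T)$. Let $\Xi=\Phi^\top(T\Psi_T)^{-1/2}$. Then $\Xi=O(1/T)$ and $\Xi^\top\Omega\Xi=O(1/T)$. Multiplying $X$ by $\Xi$ and using (A.3) gives
$$\Delta_k\mathcal O(T\Psi_T)^{1/2}\,\bar S_{[p,k]}=\xi_k\Xi+\tilde O(T^{-1/2}).$$

Up to $o(1)$, we may start the sum $\xi_k\Xi$ at $t=q$. It is then a martingale with second moment $O(1)$, by (A.2). By (G) and Doob's inequality, its maximum over the epoch has bounded moments of all orders. So do $\Theta\mathbf 1_{\mathcal E}$ and $\operatorname{tr}\bar S_{(T,2T]}$. All three are therefore $O(\log^{1/10}T)$ almost surely.

It follows that $\|\Delta_k\mathcal O\|_{T\Psi_T}=O(\log^{1/5}T)$. Consequently,
$$\sum\|\Delta_{k-1}\mathcal Oz_k\|^2=o(\log T),\qquad\langle\Delta_k\mathcal O\Phi,\xi_k\rangle=o(\log T),\qquad\Delta_k\mathcal O\Phi=\tilde O(1/T). \tag{B.8}$$

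*Remaining directions.* We have $\|X\|_K^2=\langle X,\Delta_k\rangle=\tilde O(1)$. Hence the component $\Delta^\perp$ of $\Delta_k=XK$ on $\mathcal S^\perp$ is $\tilde O(\sqrt{\eta/T})$. The rows of $\Phi$ lie in $\mathcal S$, so for some matrix $a$,
$$\Delta_k=\Delta_k\mathcal O\Phi+aW+\Delta^\perp(I-\mathcal O\Phi).$$
The last term annihilates $\mathcal O$, so its $\Omega$-norm is $\tilde O(\sqrt{\eta/T})$. With (B.8), this gives
$$\sqrt k\|a\|=\sqrt k\|\Delta_k\|_\Sigma+\tilde O(\sqrt\eta),\qquad\langle\Delta_k,\xi_k\rangle=\langle a,\xi_kW^\top\rangle+o(\log T).$$
Also, $\langle\Delta_k,\xi_k\rangle-\|\Delta_k\|^2_{V_k}=\|X\|_K^2\ge0$. By (A.4),
$$k\|\Delta_k\|_\Sigma^2\le\sqrt k\|\Delta_k\|_\Sigma\,\|k^{-1/2}\xi_kW^\top\|+o(\log T).$$
Lemma B.3 now gives $k\|\Delta_k\|^2_\Sigma\le\tau D+o(\log T)$. Lemma B.2 and (B.8) complete the proof. ∎

## C Proofs of Theorems 1–3

### C.1 Bias Cancellation and Proof of Theorem 1

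Put $\mu=\max_{j<q}\rho^{-j}\|M_j\|$. Then $\mu=\tilde O(1)$ by Lemma A.1, and $\mu=O(1)$ if $A-LC$ is diagonalizable.

**Lemma C.1.** Let $K$ have the form (4) with $\lambda$ fixed. Suppose that an integer $d$ satisfies $n\le d\le\min\{p,\frac32b_\star\log T\}$ and $\gamma^{2d}\ge1/T$. Then $\mathcal B=O(\mu^2T\rho^{2d})$.

*Proof.* We truncate $G$ at lag $d$, and correct the last $n$ retained lags to cancel the unit-circle modes.

Let $E$ have the blocks $M_d,\dots,M_{q-1}$ at consecutive lags starting from lag $n$, and zeros elsewhere. Put $E'=E(I-\mathcal O\Phi)$. Then $E'\mathcal O=0$, and $\|E'\|_\Sigma=O(\mu\rho^d)$ by (A.1).

Shift $E'$ to the right by $d-n$ lags to obtain $G''$. Since $\mathcal O_{j+d-n}=\mathcal O_jA_u^{n-d}$, we have $G''\mathcal O=0$. Hence $G''U_t=E'U_{t-d+n}$, and stationarity gives $\|G''\|_\Sigma=\|E'\|_\Sigma$. By (A.5), $\|G''\|^2_{V_{2T}}=O(\mu^2T\rho^{2d})$.

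The matrix $G'=G-G''$ is supported on the first $d$ lags, with $G'_j=O(\mu\rho^j)$. Take $X_j=\lambda\gamma^{-2j}G'_j$, so that $XK=G'$. Since $V_T\succeq cTI$ and $\gamma^{-2j}\le T^{j/d}$,
$$\|X\|^2_{V_T^{-1}}\le\frac{c'\mu^2}T\sum_{j<d}(T^{1/d}\rho)^{2j}=O(\mu^2T\rho^{2d}).$$
The last step uses $T^{1/d}\rho\ge\rho^{-1/3}>1$. Now apply Lemma B.1(a). ∎

*Proof of Theorem 1.* The number of lags with $K_j\succeq I/(\eta T)$ is $b\log T+o(\log T)$. So is the number with $K_j\succ\eta I/T$. Applying the two parts of Proposition B.4 to these two sets of lags gives
$$\mathcal V=(m\tau b+o(1))\log2\,\log T.$$

If $b>b_\star$, Lemma C.1 with $d=\lceil b_\star\log T+\sqrt{\log T}\rceil$ gives $\mathcal B=o(1)$. If $b=b_\star$ and $\mu=O(1)$, the choice $d=\lfloor b\log T\rfloor$ gives $\mathcal B=O(1)$. In both cases, (B.3) and (B.5) prove the claim.

Now let $b<b_\star$. The choice $d=\lfloor b\log T\rfloor$ gives $\mathcal B=\tilde O(T^{1-b/b_\star})$. For the reverse bound, apply (B.6) to the first $n$ lags, where $K_j^{-1}=O(1)$. By observability, $\Lambda=\tilde O(1+\sqrt{\mathcal BT})$.

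For $b\log T+2\le j<q$, we have $K_j=O(1/T)$, and hence
$$M_j=\tilde O\big(1/T+\sqrt{\mathcal B/T}\big).$$
By Lemma A.1, one of the first $n$ such lags has $\|M_j\|\ge cT^{-b/(2b_\star)}$. Therefore $\mathcal B=T^{1-b/b_\star+o(1)}$. Equations (B.3) and (B.4) finish the proof. ∎

### C.2 Proof of Theorem 2

**Lemma C.2.** If the system is not resonant, there are $J$ and $c>0$ such that
$$\max_{j<J}\|M_j-\gamma^{2j}\Lambda\mathcal O_j^\top\|\ge c\quad\text{for all }\gamma\in(0,1]\text{ and all }\Lambda.$$

*Proof.* Otherwise there are $\gamma_i\to\gamma\in[0,1]$ and $\Lambda_i$ such that $\gamma_i^{2j}\Lambda_i\mathcal O_j^\top\to M_j$ for every $j$. The first $n$ lags give $\Lambda_i=O(\gamma_i^{-2n})$.

If $\gamma=0$, then $M_j=0$ for $j>n$, contrary to Assumption 2. If $\gamma>0$, a subsequence of $\Lambda_i$ converges, and $M_j=\gamma^{2j}\Lambda\mathcal O_j^\top$ for all $j$. The sequence $\Lambda\mathcal O_j^\top$ is a nonzero combination of terms $j^a\omega^j$ with $|\omega|=1$. Hence $\rho=\gamma^2$, and the system is resonant. ∎

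*Proof of Theorem 2.* Fix $\epsilon\in(0,1)$ and put $d=\lfloor(1-\epsilon)b_\star\log T\rfloor$. We show that $\mathcal L\ge m\tau d\log2-o(\log T)$ for every choice of parameters. We may assume $\mathcal L\le\log^2T$, so (B.6) holds with $\mathcal B=\tilde O(1)$.

By Lemma A.1, some $j_0\in[d+n,d+2n)$ has $\|M_{j_0}\|\ge cT^{-(1-\epsilon)/2}$. Then (B.6) forces $K_{j_0}\ne0$, so $p>j_0$. For $j<J$, it gives
$$M_j=\gamma^{2j}(\Lambda/\lambda)\mathcal O_j^\top+\tilde O(\sqrt T/\lambda)+\tilde O(T^{-1/2}).$$
By Lemma C.2, $\lambda=\tilde O(\sqrt T)$.

For $j<n$, we have $X_j=\lambda\gamma^{-2j}(M_j+o(1))$. Observability gives $\Lambda=\gamma^{-2n}\tilde O(\sqrt T)$, and the same bound then holds for $X_{j_0}$. Using (B.6) at lag $j_0$,
$$cT^{-(1-\epsilon)/2}\le\lambda^{-1}\gamma^{2(j_0-n)}\,\tilde O(\sqrt T).$$
Since $j_0-n\ge d$, it follows that $\lambda^{-1}\gamma^{2j}\ge T^{-1+\epsilon/3}\ge1/(\eta T)$ for all $j<d$.

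Proposition B.4(a) gives the claimed bound on $\mathcal L$. By (B.5), $\liminf_N\mathcal R_N/\log^2N\ge(1-\epsilon)c_\star$. Let $\epsilon\to0$ along a sequence. ∎

### C.3 Proof of Theorem 3

**Lemma C.3.** Suppose that, on $\mathcal E$ in all large epochs, $p=q$ and $K_j\preceq c'\theta^jI/T$ for a constant $\theta\in(0,1)$. Suppose also that there is a bounded, possibly random, $\Lambda$ for which $G''=G-T\Lambda\mathcal O^\top K$ satisfies
$$G''\mathcal O=0,\qquad\mathbb E\big[\|G''\|_\Sigma^2\mathbf 1_{\mathcal E}\big]=O(1/T).$$
Then $\mathcal R_N=O_P(\log N)$.

*Proof.* Apply Lemma B.1(a) with $X=T\Lambda\mathcal O^\top$. Since $\mathcal O^\top\Omega^{-1}\mathcal O\preceq\Psi_T^{-1}\preceq c'I/T$, (A.4) and (A.5) give
$$\mathcal B=O\big(\Theta+T\|G''\|_\Sigma^2\big). \tag{C.1}$$
Hence $\mathbb E[\mathcal B\mathbf 1_{\mathcal E}]=O(1)$.

For the regression error, let $\bar K=\operatorname{diag}(c'\theta^jI/T)$ and $\bar\Pi=(\bar K^{-1}+T\Omega)^{-1}$. These matrices are deterministic, and $\Pi_k\preceq2\Theta\bar\Pi$ by (A.4). Thus
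$$\mathcal V\le4\Theta^2\sum\|\xi_{k-1}\|^2_{\bar\Pi}\;Z_k^\top\bar\Pi Z_k.$$
Moreover,
$$\operatorname{tr}(T\Omega\bar\Pi)\le T\operatorname{tr}(\Sigma\bar K)+\operatorname{tr}(\mathcal O\Psi_T\mathcal O^\top\Omega^{-1})\le c'\sum_j\theta^j(1+j)^{2n}+n=O(1).$$
By (A.2) and (G), the two factors in each summand are $O(1)$ and $O(1/T)$ in every $L^r$. Hölder's inequality gives $\mathbb E[\mathcal V\mathbf 1_{\mathcal E}]=O(1)$.

So $\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]=O(1)$ in each large epoch. The early epochs, together with those in which $\mathcal E$ fails, contribute an almost surely finite amount. There are $O(\log N)$ epochs up to time $N$, so Markov's inequality and (B.4) finish the proof. ∎

*Proof of Theorem 3(a).* For the tuning $(q,\sqrt\rho,T)$, (6) gives $G''=0$, and Lemma C.3 applies. We turn to Algorithm 1.

*Least-squares error.* The error $\Delta=G^{\rm ls}-G=\xi_TV_T^{-1}$ satisfies $\|\Delta\|_\Omega=\tilde O(T^{-1/2})$. Hence $\Delta=\tilde O(T^{-1/2})$ and $\Delta\mathcal O=\tilde O(1/T)$.

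Take $W$ for $\mathcal S=\mathbb R^{mq}$, and write $\Delta=aW+\Delta\mathcal O\Phi$. By (A.3), $\xi_TW^\top=Ta+\tilde O(1)$, so
$$\Delta=T^{-1}\xi_TW^\top W+\tilde O(1/T).$$
By (A.2) and $W^\top W\preceq\Sigma^{-1}$, each entry of $\Delta\mathbf 1_{\mathcal E}$ has second moment $O(1/T)$.

*Estimation of $\rho$.* Let $(C_0,F,L_0)$ be a minimal realization of $(M_j)$, of order $r_0$. The true Hankel matrices with at least $r_0$ block rows and columns have rank $r_0$, and their $r_0$-th singular values are bounded below. Hence $r=r_0$ on $\mathcal E$ for large $T$.

The true Hankel matrices factor through the observability and controllability matrices of this realization. So at the true parameters, the determinant ratio in Step 2 equals $\det F$. By (6), every eigenvalue of $F$ has modulus $\rho$, and thus $|\det F|^{1/r_0}=\rho$.

The ratio depends only on the leading singular subspaces, not on their bases. It is therefore a smooth function of the first $2r_0$ Markov parameters near their true values. It follows that
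$$\hat\rho-\rho=\tilde O(T^{-1/2}),\qquad\mathbb E[(\hat\rho-\rho)^2\mathbf 1_{\mathcal E}]=O(1/T).$$

*Regret.* Define $\Lambda(s)=G\mathcal O\big(\sum_{j<q}s^j\mathcal O_j^\top\mathcal O_j\big)^{-1}$. This function is Lipschitz near $\rho$, uniformly in $q$, and $\Lambda(\rho)$ is the matrix in (6).

For the tuning in Step 3, the choice $\Lambda(\hat\rho)$ gives $G''\mathcal O=0$. By (A.1), it also gives $\|G''\|_\Sigma=O(|\hat\rho-\rho|)$. Then (C.1) yields $\mathcal B=\tilde O(1)$, and Lemma B.2 yields $\|\tilde G_T-G^{\rm ls}\|_{V_T}=\tilde O(1)$. So Step 3 accepts this tuning on $\mathcal E$ for large $T$, and Lemma C.3 applies. ∎

*Proof of Theorem 3(b).* Suppose Step 3 accepts. The matrix $X=(G^{\rm ls}-\tilde G_T)V_T$ satisfies $XK=\tilde G_T$ and $\|X\|_{V_T^{-1}}\le T^{1/4}$. Also $\|G-\tilde G_T\|_{V_{2T}}=\tilde O(T^{1/4})$. By Lemma B.1(a), $\mathcal B=\tilde O(\sqrt T)$. Then (B.6) gives
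$$M_j=\hat\rho^{\,j}(\Lambda/T)\mathcal O_j^\top+\tilde O(T^{-1/4}),$$
which contradicts Lemma C.2 for large $T$. So Step 4 is used in all large epochs.

Since $\hat M_j-M_j=\tilde O(T^{-1/2})$, Lemma A.1 gives $2j^*=b_\star\log T+O(\log\log T)$. Hence $d=b_\star\log T+(1+o(1))\sqrt{\log T}$ and $\gamma\to\rho$. Lemma C.1 gives $\mathcal B=o(1)$. As in the proof of Theorem 1, Proposition B.4 gives $\mathcal V=(m\tau b_\star+o(1))\log2\,\log T$. Now apply (B.3) and (B.5). ∎

## D Proof of Theorem 4

(a) It suffices to treat the epochs with $\mathcal L\le\log^2T$. In these, (B.6) holds with $\mathcal B=\tilde O(1)$. Let $\zeta=\sqrt T\log^{c'}T$ bound the remainder in its second relation.

We claim that eventually $\|\Lambda\|\le\zeta\log T$. Otherwise, pass to a subsequence of violating epochs along which $\Lambda/\|\Lambda\|\to\Lambda_0\ne0$. For each fixed $j$, we have $X_jK_j\to M_j$ and $X_j/\|\Lambda\|\to\Lambda_0\mathcal O_j^\top$. Hence
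$$M_j\mathcal O_j\Lambda_0^\top=\lim X_jK_jX_j^\top/\|\Lambda\|\succeq0.$$
This would make the system aligned, which proves the claim.

Thus $X_j=\tilde O(\sqrt T)$, and (B.6) gives
$$\sigma_i(M_j)\le\tilde O(\sqrt T)\,\sigma_i(K_j)+\tilde O(T^{-1/2}).$$
Fix $\epsilon\in(0,1)$ and put $D=\mathsf n(T^{-(1-\epsilon)/2})=O(\log T)$. Then $K$ has at least $D$ eigenvalues above $1/(\eta T)$. Apply Proposition B.4(a) to the deterministic span of its leading $D$ eigenvectors. Since $D\ge\frac12(1-\epsilon-o(1))\nu\log T$, (B.5) proves the bound as $\epsilon\to0$.

(b) Take $p=q$ and $K_j=I$ for $j<n$. For $j\ge n$, let $K_j$ be the orthogonal projection onto the right singular vectors of $M_j$ with singular values at least $\eta T^{-1/2}$. Put
$$G''=G(I-K)(I-\mathcal O\Phi),\qquad X=G-G''.$$
Then $XK=X$, $G''\mathcal O=0$ and $G''=\tilde O(\eta T^{-1/2})$. Lemma B.1(a) and (A.5) give $\mathcal B=o(1)$.

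Both parts of Proposition B.4 apply to the range of $K$, whose dimension is
$$\mathsf n(\eta T^{-1/2})+O(1)=(\nu/2+o(1))\log T.$$
Equations (B.3) and (B.5) give the claim.

(c) Here $\mathcal O_j=C_u$ is a nonzero scalar, so alignment means that the nonzero $M_j$ all have the same sign. By Lemma A.1, $\sum_jM_j=1$, so this sign is positive. With $K_j=M_j/T$ and $\Lambda=1/C_u$, we have $T\Lambda\mathcal O^\top K=G$. Lemma C.3 applies with $G''=0$. ∎
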